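# A Sharp Memory–Sample Threshold for One-Pass Operator-Norm Testing of Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dan and Bhattacharya showed that order $n/\varepsilon^2$ independent graphs on $n$ vertices are necessary and sufficient to test whether an edge-probability matrix equals a reference matrix or is $\varepsilon$-far from it in operator norm. We determine what happens when the graphs are read once and only $s$ bits are kept between them. For fixed $\varepsilon$ and $n\log^2 n\le s\le n^2/(\log n)^{\omega(1)}$, the minimax risk, at the worst reference matrix, falls from 1 to 0 at
$$m=\frac{n}{8\varepsilon^2}\log\frac{n^2}{s}$$
samples. The lower bound holds whenever $n\le s=o(n^2)$ and puts no limit on computation. In particular, the unrestricted sample complexity cannot be attained with subquadratic memory. The matching test applies a split-sample statistic to an adaptively learned sketch. The lower bound follows the spherical harmonic expansion of a truncated likelihood ratio along the stream.

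## 1. Introduction

A sample of large networks is expensive to store. Even the sum of its adjacency matrices has order $n^2$ entries, whereas a goodness-of-fit test returns a single bit. It is therefore natural to ask how much of the data an optimal test has to remember.

Dan and Bhattacharya [5] studied goodness-of-fit for inhomogeneous Erdős–Rényi (IER) graphs, following the two-sample theory of Ghoshdastidar et al. [8]. They found the sample complexity $n/\varepsilon^2$ in both the Frobenius and the operator norm. Later work treats other entrywise norms and the dependence on the reference matrix [3, 4]. These results do not restrict memory, and the optimal statistic in [5] keeps counts for every pair of vertices.

Logarithmic overheads are familiar in the related problem of finding a rank-one spike. They occur for particular streaming algorithms, such as the block power method [13] and online gradient descent [2]. They are also known in restricted measurement models. Simchowitz, El Alaoui and Recht [15] proved logarithmic lower bounds for matrix–vector queries. Kacham and Woodruff [9] showed that recovery from $s$ linear measurements per round takes $\Omega(\log(n^2/s)/\log\log n)$ rounds. Li and Woodruff [12] treated detection from a nonadaptive linear sketch.

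For arbitrary memory-bounded algorithms, the matrix case of a theorem of Dudeja and Hsu [6] gives an estimation lower bound of order $n^2/s$ at constant signal strength. This imposes no extra cost once $s\ge n$. Recent memory lower bounds for other detection problems appear in [7, 16].

Here we find the testing threshold, with its leading constant, from nearly linear to nearly quadratic memory. To our knowledge, even its order was not previously established. An estimation lower bound would not suffice, because a test can reject without locating the perturbation.

### 1.1. Problem Statement and Summary of Results

Let $P,Q\in[0,1]^{n\times n}$ be symmetric with zero diagonal, where $Q=((q_{ij}))$ is known. We observe independent graphs $G_1,\dots,G_m\sim\mathrm{IER}(P)$. Thus the adjacency matrix $A(G_t)$ has independent $\mathrm{Ber}(p_{ij})$ entries above the diagonal. The hypotheses are
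$$H_0:P=Q\qquad\text{versus}\qquad H_1:\|P-Q\|_{\mathrm{op}}\ge\varepsilon. \tag{1.1}$$
The risk of a test $\phi$ is
$$\mathcal R_m(Q,\phi)=\mathbb P_Q(\phi=1)+\sup_{\|P-Q\|_{\mathrm{op}}\ge\varepsilon}\mathbb P_P(\phi=0).$$

**Definition 1.1.** An *$s$-bit test* starts from a fixed state $M_0$, computes $M_t=\psi_t(M_{t-1},G_t)\in\{0,1\}^s$ for $1\le t\le m$, and decides from $M_m$. The maps may depend arbitrarily on $Q,\varepsilon,m$ and on randomness independent of the data. A sequence of tests is *asymptotically powerful* if its risk tends to 0 for every sequence of reference matrices. It is *asymptotically powerless* if its risk is at least $1-o(1)$ for some such sequence.

For fixed $\varepsilon$, the results are as follows.

- If $n\le s=o(n^2)$, every $s$-bit test needs at least $(1-o(1))\,n\log(n^2/s)/(8\varepsilon^2)$ graphs, already when the reference model is $\mathrm{ER}(n,1/2)$.
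- If also $s\ge n\log^2n$ and $\log(n^2/s)\gg\log\log n$, a polynomial-time test attains this bound for every reference matrix.

### 1.2. Organization

Section 2 describes the test and states the results. Section 3 lists open questions. The upper and lower bounds are proved in Appendices 1 and 2.

## 2. Minimax Sample Complexity with Limited Memory

Logarithms are natural, limits are taken as $n\to\infty$, and $a_n\ll b_n$ means $a_n=o(b_n)$. Fix $\zeta\in(0,1)$. The letter $C$ denotes constants depending at most on $\zeta$. Put
$$\Lambda=\log\frac{n^2}{s},\qquad m_*=\frac{n\Lambda}{8\varepsilon^2}.$$

The test uses the parameters
$$d=\Big\lfloor\frac{s}{C_0n\log n}\Big\rfloor,\qquad T=\lceil(1+\zeta/2)m_*\rceil,\qquad N=\lceil n/\varepsilon^2\rceil,$$
where $C_0$ is a large absolute constant. It runs the following two stages in parallel for both values $\gamma=\pm4\varepsilon/n$, and rejects if either run rejects.

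- *Learning a sketch.* Let $V_0\in\mathbb R^{n\times d}$ have independent uniform entries $\pm n^{-1/2}$. Let $W_t=A(G_t)-Q+\Xi_t$, where $\Xi_t$ is symmetric with zero diagonal and has independent uniform entries $\pm(\frac12-q_{ij})$. For $t\le T$, set
$$V_t=a^{-1}(I+\gamma W_t)V_{t-1},\qquad a^2=1+\gamma^2(n-1)/4, \tag{2.1}$$
with entries rounded to multiples of $n^{-5/2}/T$. Stop and reject if $\|V_t^\top V_t\|_F>2\sqrt d$.

- *Testing on the sketch.* Let $Y$ and $Y'$ be the averages of $(A(G_t)-Q)V_T$ over two further groups of $N$ graphs. Reject if $\operatorname{tr}(Y^\top Y')\ge\Lambda\varepsilon^2\sqrt{d/n}$.

The first stage is a block form of Oja's iteration [14]. The second is the split-sample statistic of [5, 8], applied after compression.

**Theorem 2.1.** *Suppose that $s\ge n$, $\Lambda\to\infty$ and $\varepsilon^2=o(\Lambda)$. Then the following statements hold for (1.1).*

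*(a) Assume also that $s\ge n\log^2n$, $\Lambda\gg\log\log n$ and $\varepsilon\ge1/n$. If $m\ge(1+\zeta)m_*$, the procedure above is an asymptotically powerful $s$-bit test.*

*(b) If $m\le(1-\zeta)m_*$, every $s$-bit test has risk at least $1-o(1)$ at the reference model $\mathrm{ER}(n,1/2)$. This remains true if the updates and the final decision may consult all earlier states.*

**Corollary 2.2.** *Suppose that $\varepsilon$ is bounded and $s=o(n^2)$. There is a sequence $m\gg n/\varepsilon^2$ for which all $s$-bit tests are asymptotically powerless, in both the operator and the Frobenius norm.*

*Proof.* Apply part (b) with memory $\max\{s,n\}$ and $m=\lfloor m_*/2\rfloor$, and use $\|\cdot\|_F\ge\|\cdot\|_{\mathrm{op}}$. ∎

Thus the guarantees in Theorems 2.2(a) and 2.3(a) of [5] cannot be extended to subquadratic memory. A footnote in [5] asks about removing a factor $\log n$ from the analysis of a spectral test. At fixed separation, no test with $n^{2-c}$ bits, for a fixed $c>0$, can avoid that factor.

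**Remark 2.1.** The constant has a simple heuristic explanation. After $t$ graphs, the squared correlation between the sketch and the leading eigenvector of $P-Q$ is about $(d/n)e^{4\varepsilon^2t/n}$. The second stage needs this quantity to reach only $\sqrt{d/n}$. This takes half as long as reaching a constant correlation.

**Remark 2.2.** The lower bound combines two estimates for the likelihood ratio of the states, viewed as a function of a hidden spike. The first bounds a moment of order slightly above one, which permits truncation. It is in the spirit of the likelihood recursions in [15]. The second bounds a weighted sum of harmonic components. Following Fourier levels through a stream is an idea used by Kapralov and Krachun [10] for Max-Cut. Our weights come from a positive kernel, so truncation can only decrease the weighted norm.

## 3. Conclusion and Future Work

At fixed separation and over the memory range of Theorem 2.1, the worst-case sample complexity is now determined to first order. Four cases are not settled here: the threshold for memory $s\ll n$, the threshold for several passes, the dependence on a sparse reference matrix, and separations with $\varepsilon^2\gtrsim\Lambda$. The last case includes the regime $m\ll n$.

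## Appendix 1. Proof of Theorem 2.1(a)

Write $\lambda=4\varepsilon^2/n$, so that $\gamma^2=4\lambda/n$. Let $\Gamma_t=V_t^\top V_t$ and $D=P-Q$. The assumptions give
$$d\to\infty,\qquad\log(n/d)\sim\Lambda,\qquad T(\lambda d/n+\lambda^2)\to0,$$
and $(1+\lambda)^T\ge(n/d)^{1/2+\zeta/8}$ for large $n$. All estimates below are uniform in $P$ and $Q$.

*Memory.* The test stores $V_t$ and, in the second stage, two sums of matrices $A(G_t)V_T$. It subtracts $QV_T$ at the end. These $O(nd)$ numbers are polynomially bounded and lie on a grid of inverse polynomial spacing. They fit in $s$ bits when $C_0$ is large. Each rounding error has Frobenius norm at most $1/(nT)$.

*First stage under $H_0$.* The off-diagonal entries of $W=W_t$ are centered, have variance $1/4$, and are bounded by $3/2$. Hence $\mathbb E(I+\gamma W)^2=a^2I$. Apart from rounding, $\Gamma_t-\Gamma_{t-1}$ is the martingale difference
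$$a^{-2}V^\top\big(2\gamma W+\gamma^2(W^2-\mathbb EW^2)\big)V,\qquad V=V_{t-1}.$$

Suppose $Z$ is symmetric with zero diagonal, and its upper entries are centered and uncorrelated with variances at most $\omega$. Expanding in the rows of $V$ gives
$$\mathbb E\|V^\top ZV\|_F^2\le2\omega(\operatorname{tr}V^\top V)^2.$$
This applies to $W$ with $\omega=1$ and to the off-diagonal part of $W^2$ with $\omega=n$. The remaining diagonal matrix has operator norm $O(n)$, and for it we use $\|V^\top ZV\|_F\le\|Z\|_{\mathrm{op}}\|V^\top V\|_F$.

Before rejection, $\operatorname{tr}\Gamma_{t-1}\le2d$. The stopped martingale therefore has total variance at most
$$CT(\gamma^2d^2+\gamma^4nd^2+\gamma^4n^2d)=o(d).$$
The rounding contributions sum to $O((1+\varepsilon)d^{1/4}/n)=o(1)$ in Frobenius norm. Also $\mathbb E\|\Gamma_0-I\|_F^2\le d^2/n=o(d)$. By Doob's inequality, the first stage rejects with probability $o(1)$.

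*First stage under $H_1$.* Choose a unit vector $v$ with $Dv=\mu v$ and $|\mu|\ge\varepsilon$. Consider the run with $\gamma\mu>0$. Put $x_t=V_t^\top v$ and $R=(1+\gamma\mu)/a\ge\sqrt{1+\lambda}$. Apart from rounding,
$$x_t=Rx_{t-1}+(\gamma/a)V_{t-1}^\top(W_t-D)v.$$
Since $|x_0|^2$ has mean $d/n$ and variance at most $2d/n^2$, it equals $(1+o_P(1))d/n$.

Consider $R^{-t}\langle x_t,x_0/|x_0|\rangle$, stopped at rejection. Rounding changes it by at most $1/n$ in total. Since $\|\Gamma_{t-1}\|_{\mathrm{op}}\le2\sqrt d$, its martingale part has variance at most
$$C\gamma^2\sqrt d\sum_{t\ge1}R^{-2t}\le C\sqrt d/n=o(d/n).$$
Set $h=\varepsilon^2\sqrt{d/n}$. With probability $1-o(1)$, either the first stage rejects or
$$\|DV_T\|_F^2\ge\varepsilon^2|x_T|^2\ge\varepsilon^2(1+\lambda)^T\frac d{4n}\ge\frac h4\Big(\frac nd\Big)^{\zeta/8}\gg\Lambda h. \tag{A.1}$$

*Second stage.* Condition on $V=V_T$, and let $S=VV^\top$, so that $\|S\|_F\le2\sqrt d$. Write $Y=(D+E)V$ and $Y'=(D+E')V$, where $E,E'$ are independent and centered. For every matrix $B$,
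$$\operatorname{Var}\langle E,B\rangle\le\|B\|_F^2/N,\qquad\mathbb E\|E'S\|_F^2\le n\|S\|_F^2/N.$$
Thus $\operatorname{tr}(Y^\top Y')$ has mean $\|DV\|_F^2$ and variance at most
$$\frac{2\|DS\|_F^2}N+\frac{n\|S\|_F^2}{N^2}\le C\big(h\|DV\|_F^2+h^2\big).$$
The rejection threshold is $\Lambda h$. By Chebyshev's inequality and (A.1), both error probabilities tend to zero. Finally, $T+2N\le(1+\zeta)m_*$ for large $n$. ∎

## Appendix 2. Proof of Theorem 2.1(b)

We bound a Bayes risk uniformly over tests, so we may fix the auxiliary randomness. The only property used is that, given $M_1,\dots,M_{t-1}$, the state $M_t$ is a function of $G_t$ with at most $2^s$ values. Throughout, $n$ is sufficiently large.

### Step 1. The prior

Let $\sigma$ be the uniform probability measure on the sphere $\{u\in\mathbb R^n:|u|^2=n\}$. Lévy's inequality [11, Section 2.1] states that
$$\sigma(B)\ge\tfrac12\quad\Longrightarrow\quad\sigma\{\operatorname{dist}(u,B)\ge x\}\le e^{-(1-2/n)x^2/2}. \tag{A.2}$$
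In particular, $\Omega=\{u:\max_iu_i^2\le\sqrt n\}$ has measure $1-o(1)$.

Let $\delta=2\varepsilon/(n-\sqrt n)$. For $u\in\Omega$, let $P_u$ have off-diagonal entries $(1+\delta u_iu_j)/2$. Then $|\delta u_iu_j|=o(1)$ uniformly, and
$$\|P_u-Q\|_{\mathrm{op}}\ge\delta(n-\sqrt n)/2=\varepsilon.$$

Encode a graph by the signs $X_{ij}=2A(G)_{ij}-1$ for $i<j$. Write $\mathbb E_0$ and $\mathbb E_u$ for expectations under $Q$ and $P_u$. The likelihood ratio of one graph is
$$\mathcal L_u(X)=\prod_{i<j}(1+\delta X_{ij}u_iu_j)=\sum_H\delta^{|H|}X_Hu^H.$$
Here $H$ ranges over edge sets, $X_H=\prod_{ij\in H}X_{ij}$ and $u^H=\prod_{ij\in H}u_iu_j$. This formula defines an even polynomial on the whole sphere.

In this appendix, set
$$\lambda=\delta^2n,\qquad k=s/n,\qquad\rho=2+\zeta,\qquad\xi=e^{-\zeta\Lambda/6},\qquad L_t=\xi^2n\,e^{-\rho\lambda(m-t)}.$$
The assumption on $m$ gives $\rho\lambda m\le(1-\zeta/2)\Lambda$. Consequently,
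$$k/\xi\le L_t\le\xi^2n\qquad(0\le t\le m). \tag{A.3}$$
We will also use $\lambda\to0$, $\delta^2n^2\le5\varepsilon^2$ and $e^{C\varepsilon^2}=\xi^{-o(1)}$.

### Step 2. The effect of one message

Call a random vector $y=(y_{ij})_{i<j}$ *admissible* if
$$\mathbb E|y|^2\le2s\qquad\text{and}\qquad\mathbb E\langle y,x\rangle^2\le|x|^2\ \text{ for all }x.$$
The second condition implies $\mathbb E\|\sum_ey_ez_e\|^2\le\sum_e\|z_e\|^2$ for vectors $z_e$ in any Hilbert space.

If $M$ is a function of independent uniform signs $X$ with at most $2^s$ values, then $y=\mathbb E[X\mid M]$ is admissible. The second condition is Jensen's inequality. The first follows from Pinsker's inequality and independence:
$$\tfrac12\mathbb E|y|^2\le\sum_eI(X_e;M)\le I(X;M)\le s\log2.$$

Write $\|\cdot\|$ for the norm of $L^2(\sigma)$. For an even function $h$, let $h_r$ be its spherical harmonic component of degree $2r$. For bounded positive weights $w$, define
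$$\|h\|_w^2=\sum_{r\ge0}w(r)\|h_r\|^2,\qquad b_y(u)=\sum_{i<j}y_{ij}u_iu_j.$$

**Lemma A.1.** *For admissible $y$, bounded even $h$ and $0<\beta\le1$,*
$$\mathbb E\|\delta b_yh\|_w^2\le\lambda\sum_r\Big\{(1+\beta)\Big(2r+\frac{4r^2}n\Big)w(r)+\frac8\beta\Big[\Big(k+r+\frac{r^2}n\Big)w(r+1)+\frac{r^2}nw(r-1)\Big]\Big\}\|h_r\|^2,$$
*where the last term is zero for $r=0$.*

*Proof.* Let $\|\cdot\|_\circ$ be the norm of the Fischer inner product $(p(\partial)p')(0)$ on polynomials. In this inner product, multiplication by $x_i$ is adjoint to $\partial_i$. Hence harmonic polynomials are orthogonal to multiples of $|x|^2$. If $p$ is harmonic and homogeneous of degree $\ell$, then [1, Chapter 5]
$$\|p\|^2=c_\ell\|p\|_\circ^2,\qquad c_\ell=\prod_{i=0}^{\ell-1}\frac n{n+2i}.$$

Extend $y$ to a symmetric matrix with zero diagonal, and let $N_y=\sum_{i<j}y_{ij}(x_i\partial_j+x_j\partial_i)$. With $\Delta$ the Laplacian,
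$$\Delta(b_yp)=2N_yp,\qquad\Delta^2(b_yp)=8b_y(\partial)p,\qquad\Delta^3(b_yp)=0.$$
So the harmonic decomposition has only three terms:
$$b_yp=p_++|x|^2p_0+|x|^4p_-.$$
Applying $\Delta$ shows that $(n+2\ell)p_0$ is the harmonic projection of $N_yp$. Applying $\Delta^2$ shows that $n^2p_-=(c_\ell/c_{\ell-2})\,b_y(\partial)p$ for $\ell\ge2$. Since $c_\ell$ is nonincreasing, the three components on the sphere satisfy
$$\|p_+\|^2\le c_\ell\|b_yp\|_\circ^2,\qquad\|np_0\|^2\le c_\ell\|N_yp\|_\circ^2,\qquad\|n^2p_-\|^2\le c_\ell\|b_y(\partial)p\|_\circ^2.$$

The relations $[\partial_i,x_j]=\mathbf 1\{i=j\}$ give
$$\|b_yp\|_\circ^2=|y|^2\|p\|_\circ^2+\sum_i\Big\|\sum_jy_{ij}\partial_jp\Big\|_\circ^2+\|b_y(\partial)p\|_\circ^2,$$
$$\tfrac12\sum_{i,j}\|(x_i\partial_j+x_j\partial_i)p\|_\circ^2=\ell(n+\ell)\|p\|_\circ^2+\|\Delta p\|_\circ^2.$$
Now use admissibility, $\Delta p=0$ and $\sum_j\|\partial_jp\|_\circ^2=\ell\|p\|_\circ^2$. For $\ell=2r$ we obtain
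$$\begin{aligned}\mathbb E\|p_+\|^2&\le2(s+nr+r^2)\|p\|^2,\\ \mathbb E\|np_0\|^2&\le(2nr+4r^2)\|p\|^2,\\ \mathbb E\|n^2p_-\|^2&\le2r^2\|p\|^2.\end{aligned}$$

Apply this to each $h_r$, and collect the degree-raising, degree-preserving and degree-lowering parts into $F_+,F_0,F_-$. Within each part, different $r$ are orthogonal. The claim follows from $\delta^2=\lambda/n$ and
$$\|F_++F_0+F_-\|_w^2\le(1+\beta)\|F_0\|_w^2+\tfrac4\beta\big(\|F_+\|_w^2+\|F_-\|_w^2\big).\qquad∎$$

For a message $M=M(X)$ with at most $2^s$ values, write
$$g(u)=\mathbb E_0[\mathcal L_u(X)\mid M]=1+\delta b_y(u)+R(u),\qquad y=\mathbb E_0[X\mid M].$$
The next lemma reduces the remainder $R$ to the linear term.

**Lemma A.2.** *Let $f$ be bounded and even. Suppose a Hilbert norm $\|\cdot\|_*$ satisfies $\mathbb E\|\delta b_yh\|_w^2\le\|h\|_*^2$ for all admissible $y$ and all products $h$ of $f$ with an even polynomial. Then*
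$$\mathbb E_0\|fR\|_w^2\le\sum_{H\ne\emptyset}(8\delta^2)^{|H|}\|u^Hf\|_*^2.$$

*Proof.* Let $\ell_j=\sum_{|H|=j}\delta^jX_Hu^H$, and let $\ell_j^F$ be the same sum restricted to $H\subseteq F$. For a uniformly random edge set $F$,
$$\ell_{j+1}=\frac{2^{j+1}}{j+1}\,\mathbb E_F\big[\ell_1^{F^c}\ell_j^F\big].$$

Fix $F$ and condition on the signs in $F$. Then $\ell_j^F$ is fixed and $M$ is a function of the other signs. The conditional expectation of $\ell_1^{F^c}$ given $M$ is therefore $\delta b_{y'}$ for an admissible $y'$. Jensen's inequality and the orthonormality of the $X_H$ give
$$\mathbb E_0\big\|f\,\mathbb E_0[\ell_{j+1}\mid M]\big\|_w^2\le\frac{4^{j+1}}{(j+1)^2}\sum_{|H|=j}\delta^{2j}\|u^Hf\|_*^2.$$
Sum over $j\ge1$ using $\|\sum_{j\ge1}z_j\|_w^2\le\sum_{j\ge1}2^j\|z_j\|_w^2$. ∎

As a first application, take $f=1$ and $w\equiv1$. Lemma A.1 permits the choice $\|h\|_*^2=C\lambda k\sum_r(1+r)^2\|h_r\|^2$. The polynomial $u^H$ has degree $2|H|$, and
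$$\sum_{|H|=j}(u^H)^2\le n^{2j}/j!. \tag{A.4}$$
It follows that
$$\mathbb E_0\|g-1\|^2\le C\lambda k\sum_{j\ge0}(1+j)^2\frac{(40\varepsilon^2)^j}{j!}\le C\lambda ke^{C\varepsilon^2}. \tag{A.5}$$

### Step 3. A moment bound

Let $g_t$ be the function $g$ for the message $M_t$, given the earlier states. Define
$$f_t(u)=\mathbf 1_\Omega(u)\prod_{i\le t}g_i(u).$$
For $u\in\Omega$, this is the likelihood ratio of $(M_1,\dots,M_t)$, and hence a nonnegative martingale under the null. In this step and in Step 5, $\mathbb E$ denotes expectation over null data and an independent $u\sim\sigma$.

Fix $\kappa_0\in(0,1/3)$, depending only on $\zeta$, such that
$$\frac{(1+\kappa_0)^2}{(1-\kappa_0)\rho}<\frac12. \tag{A.6}$$
This is possible because $\rho>2$. Put $\kappa_t=\kappa_0e^{-\rho\lambda t}$.

**Lemma A.3.** *For all $t\le m$, we have $\mathbb Ef_t^{1+\kappa_t}\le e^K$, where $K=Cke^{C\varepsilon^2}$.*

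*Proof.* Condition on the states before time $t$. Write $g=g_t$, $\kappa=\kappa_t$ and $\alpha=(1+\kappa)/(1-\kappa)$. By (A.5) and Markov's inequality, there is a closed set $B\subseteq\Omega$ with $\sigma(B)\ge1/2$ on which
$$\mathbb E_0g(v)^2\le1+C\lambda ke^{C\varepsilon^2}.$$

For $u,v\in\Omega$, Hölder's inequality and conditional Jensen give
$$\mathbb E_0g(u)^{1+\kappa}=\mathbb E_v\Big[\Big(\frac{g(u)}{g(v)}\Big)^{1+\kappa}g(v)^\kappa\Big]\le\Big(\mathbb E_v\Big(\frac{\mathcal L_u}{\mathcal L_v}\Big)^\alpha\Big)^{1-\kappa}\big(\mathbb E_0g(v)^2\big)^\kappa.$$
Every edge sign has mean $o(1)$ under both laws. A second-order Taylor bound on each edge therefore yields, uniformly in $1<\alpha\le2$,
$$\log\mathbb E_v(\mathcal L_u/\mathcal L_v)^\alpha\le(1+o(1))\frac{\alpha(\alpha-1)}2\,\delta^2\sum_{i<j}(u_iu_j-v_iv_j)^2.$$
The sum is at most $n^2-\langle u,v\rangle^2\le n|u-v|^2$. Since $(1-\kappa)(\alpha-1)=2\kappa$, we conclude that $\mathbb E_0g(u)^{1+\kappa}\le e^{\kappa\lambda\Phi(u)}$ on $\Omega$, where
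$$\Phi(u)=(1+o(1))\,\alpha\operatorname{dist}(u,B)^2+Cke^{C\varepsilon^2}.$$
By (A.2) and (A.6), $\int e^{(1+\kappa_0)\Phi/\rho}\,d\sigma\le e^K$, whatever the earlier states are.

Let $b=(\kappa_{t-1}-\kappa_t)/(1+\kappa_{t-1})$, which is at least $\rho\lambda\kappa_t/(1+\kappa_0)$. A second use of Hölder's inequality gives
$$\mathbb Ef_t^{1+\kappa_t}\le\mathbb E\big[f_{t-1}^{1+\kappa_t}e^{\kappa_t\lambda\Phi}\big]\le\big(\mathbb Ef_{t-1}^{1+\kappa_{t-1}}\big)^{1-b}e^{bK}.$$
The lemma follows by induction from $f_0\le1$. ∎

### Step 4. A monotone weighted norm

Define
$$w_t(r)=\int_0^{L_t}(\xi x/L_t)^re^{-x}\,dx.$$
Writing $w=w_t$ and $L=L_t$, we have
$$w(r+1)\le\xi w(r),\qquad(r+1)w(r)=\frac L\xi\big(w(r+1)+\xi^{r+1}e^{-L}\big). \tag{A.7}$$
The identity follows by integration by parts. It shows that both $w$ and $w^+(r):=(r+1)w(r)$ are moment sequences of positive measures on $[0,\xi]$. Both measures have mass $w(0)\le1$.

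The Poisson kernel
$$\frac{1-z}{|(\sqrt z\,u-v)/\sqrt n|^{\,n}}$$
multiplies harmonics of degree $2r$ by $z^r$ [1, Chapter 5]. Integrating over $z$ shows that, for even $h$, each of $\|h\|_w^2$ and $\|h\|_{w^+}^2$ has the form
$$\iint h(u)h(v)\,\pi(du,dv),\qquad 0\le\pi\le e^{2\sqrt\xi\,n}\,\sigma\otimes\sigma.$$
In particular, both norms are monotone on nonnegative even functions. Applying (A.2) to hemispheres also gives
$$\pi\{\langle u,v\rangle^2>8\sqrt\xi\,n^2\}\le2e^{-\sqrt\xi\,n}\le2e^{-L}. \tag{A.8}$$

**Lemma A.4.** *Let $1\le t\le m$, and let $f$ be a fixed even function with $0\le f\le e^{L_t/8}$. For every message with at most $2^s$ values,*
$$\mathbb E_0\|fg\|_{w_t}^2\le e^{C\lambda\xi^{1/5}}\|f\|_{w_{t-1}}^2+\lambda e^{-L_t/4}.$$

*Proof.* By (A.3) and (A.7),
$$(k+r)w(r+1)\le2\xi w^+(r),\qquad\frac{r^2}nw(r-1)\le\xi rw(r)+\xi e^{-L}.$$
Since $w$ is decreasing, the second bound also holds with $w(r)$ or $w(r+1)$ on the left. Lemma A.1 with $\beta=\sqrt\xi$ now gives
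$$\mathbb E\|\delta b_yh\|_w^2\le\lambda\Big(\sum_r2rw(r)\|h_r\|^2+C\sqrt\xi\,\|h\|_{w^+}^2+Ce^{-L}\|h\|^2\Big). \tag{A.9}$$
We may therefore apply Lemma A.2 with $\|h\|_*^2=C\lambda(\|h\|_{w^+}^2+e^{-L}\|h\|^2)$.

To bound the resulting sum, enlarge it from edge sets of size $j$ to all sequences of $j$ ordered pairs of vertices. The added terms are squared norms, and each original term appears at least $j!$ times. Using $f\ge0$ and (A.8), we get
$$\begin{aligned}\sum_{|H|=j}\delta^{2j}\|u^Hf\|_{w^+}^2&\le\frac1{j!}\iint f(u)f(v)\big(\delta\langle u,v\rangle\big)^{2j}\,d\pi\\&\le\frac{(40\varepsilon^2\sqrt\xi)^j}{j!}\|f\|_{w^+}^2+\frac{2(5\varepsilon^2)^j}{j!}e^{-3L/4}.\end{aligned}$$
The unweighted terms are bounded by (A.4). Since $\varepsilon^2=o(\log(1/\xi))$ and $L\ge1/\xi$, summing over $j\ge1$ yields
$$\mathbb E_0\|fR\|_w^2\le\lambda\xi^{2/5}\|f\|_{w^+}^2+\lambda e^{-2L/3}. \tag{A.10}$$

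Because $\mathbb E_0g=1$,
$$\mathbb E_0\|fg\|_w^2=\|f\|_w^2+\mathbb E_0\|\delta b_yf+fR\|_w^2.$$
Bound the last term by $1+\xi^{1/5}$ times (A.9), with $h=f$, plus $1+\xi^{-1/5}$ times (A.10). As $2+C\xi^{1/5}\le\rho$, this gives
$$\mathbb E_0\|fg\|_w^2\le e^{C\lambda\xi^{1/5}}\sum_re^{\rho\lambda r}w_t(r)\|f_r\|^2+\lambda e^{-L/2},$$
where $f_r$ denotes the component of $f$ of degree $2r$. Finally,
$$e^{\rho\lambda r}w_t(r)=\int_0^{L_t}(\xi x/L_{t-1})^re^{-x}\,dx\le w_{t-1}(r)+\rho\lambda L_te^{-L_{t-1}}.$$
Since $L_{t-1}\sim L_t$ and $\|f\|^2\le e^{L_t/4}$, the error terms total at most $\lambda e^{-L_t/4}$. ∎

### Step 5. Completing the proof

Let $\tau=\tau(u)\ge1$ be the first time $t$ at which $f_t(u)>e^{L_t/8}$. Set
$$\tilde f_t=f_t\mathbf 1\{\tau>t\},\qquad Z=\int\tilde f_m\,d\sigma.$$
We show that $Z\to1$ in $L^2$ under the null.

*First moment.* Divide $\{1,\dots,m\}$ into $O(\Lambda)$ intervals $(a,b]$ of length at most $\lceil1/\lambda\rceil$. On each of them, (A.3) gives $\kappa_bL_a\ge e^{-2\rho}\kappa_0k/\xi$. The process $f_t^{1+\kappa_b}$ is a submartingale, so Lemma A.3 implies
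$$\mathbb E[f_\tau;\,a<\tau\le b]\le e^{-\kappa_bL_a/8}\,\mathbb Ef_b^{1+\kappa_b}\le e^{K-\kappa_bL_a/8}\le e^{-1/(C\xi)}.$$
The last step uses $K=o(k/\xi)$. Summing over the intervals and applying optional stopping, we obtain
$$\mathbb E_0Z=\sigma(\Omega)-\mathbb E[f_\tau;\,\tau\le m]=1-o(1).$$

*Second moment.* The functions $\tilde f_t$ are even and satisfy $0\le\tilde f_t\le\tilde f_{t-1}g_t$. Use monotonicity of the norm, and apply Lemma A.4 conditionally on the earlier states. This gives
$$\mathbb E_0\|\tilde f_t\|_{w_t}^2\le e^{C\lambda\xi^{1/5}}\,\mathbb E_0\|\tilde f_{t-1}\|_{w_{t-1}}^2+\lambda e^{-1/(4\xi)}.$$
We have $\|\tilde f_0\|_{w_0}\le1$, $m\lambda\le\Lambda$ and $\xi=e^{-\zeta\Lambda/6}$. Iterating, and keeping only the component of degree zero,
$$(1-e^{-L_m})\,\mathbb E_0Z^2\le e^{C\Lambda\xi^{1/5}}\big(1+\Lambda e^{-1/(4\xi)}\big)=1+o(1).$$

The two moment bounds give $\mathbb E_0(Z-1)^2\to0$. Hence every decision $\phi$ based on $M_1,\dots,M_m$ satisfies
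$$\mathcal R_m(Q,\phi)\ge\mathbb E_0\phi+\int_\Omega\mathbb E_u(1-\phi)\,d\sigma\ge\mathbb E_0\big[\phi+Z(1-\phi)\big]\ge1-\mathbb E_0|Z-1|=1-o(1).$$
This proves Theorem 2.1(b). ∎
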